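**Research article**

Claude

*Autonomous unpublished manuscript*

# The minimax exponent of robust regression with a rough unknown scale for ergodic data with feedback

**Abstract:** We study the pointwise estimation of a robust regression function whose scale parameter, the conditional median absolute deviation, is unknown. The data are stationary and ergodic. Each response depends on the past only through its own covariate, but a covariate may depend on all earlier responses (feedback). The covariates have small ball probabilities of order $r^D$ and conditional densities bounded above and below. The regression function is $\beta$-Hölder and the conditional distribution is $s$-Hölder, with $s\le\beta\le1$. The score function is smooth, and so are the response densities near the quantiles that define the scale. If the scale is known or the errors are symmetric, the minimax rate is $n^{-\beta/(2\beta+D)}$. We prove that without either assumption the minimax risk is $n^{-\kappa+o(1)}$, where

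$$\kappa=\min\Big\{\frac{\beta}{2\beta+D},\ \frac sD+\frac{s}{D+4s}\Big\}.$$

Without feedback, the second term improves to at least $2s/D$. The lower bound rests on a mixture of ergodic processes that cannot be distinguished from an independent sample with a different regression function. The theorem extends to the conditional variance of a bounded response. For a constant target and $s\le1$, the exponent equals $1/2$ if and only if $s\ge D/\sqrt8$, whereas $s\ge D/4$ suffices for independent data.

**Keywords:** robust regression; unknown scale; ergodic data; functional data; feedback; minimax rate

**Mathematics Subject Classification:** 62G08, 62G35, 62C20, 62M10

## 1. Introduction

Robust kernel regression replaces a local average by a local M-estimator, so that a few aberrant responses cannot ruin the fit. To make the result independent of the unit of measurement, the residuals are divided by a measure of scale, which in practice is unknown.

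Let $(A_i,B_i)_{i\in\mathbb Z}$ be a stationary ergodic sequence in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $P_x$ be the conditional law of $B_i$ given $A_i=x$. For a law $P$ on $\mathbb R$, let $m(P)$ be its median and $\delta(P)$ its median absolute deviation. Given a score function $\gamma$, let $T(P)$ be the solution $\theta$ of

$$\int\gamma\Big(\frac{b-\theta}{\delta(P)}\Big)P(db)=0.\tag{1.1}$$

We wish to estimate the robust regression function $\Upsilon(x)=T(P_x)$ at a point $a$, from the observations $1,\dots,n$.

Local M-estimators with estimated scale were studied in [2], and in [3] for independent functional data. Laïb and Louani [4] introduced a framework for dependent functional data that needs no mixing. One controls the small ball probabilities of $A_i$ given the past, and assumes that the past acts on $B_i$ only through $A_i$. This framework was applied to M-regression in [5]. Our starting point is the paper of Alshahrani, Bouabsa, Almanjahie and Attouch [1], who use it for a nearest neighbor estimator with unknown scale and symmetric conditional laws. The rates obtained in these works are those of independent data. Delattre and Gaïffas [6] likewise show that kernel regression needs little more than martingale errors.

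Two questions underlie this literature: what is lost by not knowing the scale, and what is lost by giving up independence? The framework allows *feedback*, meaning that $A_i$ may depend on earlier responses. We show that feedback costs nothing in rate when the scale is known, and can cost a power of $n$ when it is not.

The closest minimax results concern other nonlinear functionals of a rough conditional law. They cover the conditional variance [8–12] and the conditional treatment effect [13, 14], and build on the theory of quadratic functionals [7, 8]. All assume independent observations or a fixed design. Their estimators multiply residuals observed at nearby covariates. Under feedback such a product acquires a new bias, because the position of the later observation may depend on the noise in the earlier one. We are not aware of earlier minimax results for these functionals under feedback.

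Put $\kappa_0=\beta/(2\beta+D)$. Under the hypotheses of Section 3, with no continuity imposed on the conditional densities of the covariates, we obtain these minimax exponents.

| | Known scale or symmetric errors | Unknown scale, general errors |
|---|---|---|
| No feedback | $\kappa_0$ | at least $\min\{\kappa_0,\ 2s/D\}$ |
| Feedback | $\kappa_0$ | exactly $\min\{\kappa_0,\ s/D+s/(D+4s)\}$ |

We also find the exact exponent when these densities are $\alpha$-Hölder with $\alpha<s$.

The new exponent has a simple explanation. Suppose we multiply two local averages, each of $k\approx n\ell^D$ observations in a ball of radius $\ell$. Ignoring the variation of $P_x$ in the ball costs $\ell^{2s}$. The first average has noise of order $k^{-1/2}$. By moving later covariates over distances of order $n^{-1/D}$, the process can shift the second average by $n^{-s/D}$ in the direction of that noise. This costs $n^{-s/D}k^{-1/2}$, and balancing the two costs gives the exponent.

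The main work is to show that no estimator does better. We use the classical method of testing against a mixture with random signs [7, 13, 15]. The new step is to let the process choose its covariates so as to cancel, at every step, what a Bayesian observer could predict from the past. Hiding information by preserving the law of what is observed is an idea familiar from models of insider trading [16].

Section 2 defines the estimator and Section 3 lists the hypotheses. Section 4 contains the results and their proofs. Section 5 gives applications to confidence intervals, variances and treatment effects.

## 2. A two-scale robust estimator

The covariates lie in a known set $S\subset\mathcal F$ that contains $a$. The indices $D,s,\beta,\alpha$ are those of Section 3. Put

$$\kappa_0=\frac{\beta}{2\beta+D},\qquad \kappa_1=\frac{s+\alpha}{D}+\frac{s-\alpha}{D+4s}=\frac{2s(D+2s+2\alpha)}{D(D+4s)},\qquad\kappa=\min\{\kappa_0,\kappa_1\}.$$

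We first smooth the functional. Let $H$ be a $C^\infty$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\int y^jH'(y)\,dy=0$ for $1\le j<q$. For $\vartheta=(m,\delta,\theta)$, set

$$\Psi_w(b,\vartheta)=\Big(H\big(\tfrac{m-b}{w}\big)-\tfrac12,\ \ H\big(\tfrac{m+\delta-b}{w}\big)-H\big(\tfrac{m-\delta-b}{w}\big)-\tfrac12,\ \ \gamma\big(\tfrac{b-\theta}{\delta}\big)\Big).$$

Let $T_n(Q)$ be the last coordinate of the root of $\int\Psi_w(b,\vartheta)Q(db)=0$. The choices of $w$, $q$ and the root are made in Lemma 1. Let $\Lambda_1^Q$ be the first derivative of $T_n$ at $Q$, and $\Lambda_2^Q$ half the second derivative.

We use four radii:

$$\rho=\Big(\frac{\log^2n}{n}\Big)^{1/D},\qquad \ell=\max\{12\rho,\ n^{-\kappa_1/(2s)}\},\qquad r=n^{-1/(2s+D)},\qquad h=n^{-1/(2\beta+D)}.$$

The *cells* are the Voronoi cells of a maximal $\rho$-separated subset of $S$. Take also a maximal $\ell$-separated subset $\{x_G\}$. The *group* $G$ consists of the cells whose centers have $x_G$ as their nearest point in this subset. Ties are broken in a fixed order. Let $G^\circ$ be the set of cells whose centers lie within distance $r$ of $x_G$.

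Split the sample into three consecutive periods $j=0,1,2$ of length $\lfloor n/3\rfloor$. For a set $\Gamma$ of cells, let $\hat P^j_\Gamma$ be the empirical law of the responses recorded at the *first* visit to each cell of $\Gamma$ during period $j$. Put $Q_G=\hat P^0_{G^\circ}$ and $\hat\nu_j=\hat P_G^j-Q_G$, and define

$$W_G=T_n(Q_G)+\tfrac12\Lambda_1^{Q_G}(\hat\nu_1+\hat\nu_2)+\Lambda_2^{Q_G}(\hat\nu_1,\hat\nu_2).\tag{2.1}$$

The estimator $\hat\Upsilon(a)$ is the average of $W_G$ over the groups with $d(x_G,a)\le h$, truncated to a fixed bounded interval containing all possible values of $\Upsilon(a)$. We set it to $0$ if a cell is missed in some period or if some $T_n(Q_G)$ is undefined.

## 3. Notations, hypotheses, and comments

The letters $c,C$ denote positive constants that depend neither on $n$ nor on the particular model in the class. The ball of center $x$ and radius $y$ in $S$ is $\mathcal B(x,y)$. The point mass at $b$ is $[b]$. For a signed measure we write $\|\nu\|=\sup_b|\nu((-\infty,b])|$. The $\sigma$-field generated by $(A_j,B_j)_{j\le i}$ is $\mathfrak F_i$.

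Fix $L>1$, $D>0$, $0<s\le1$, $0\le\alpha<s$ and $\beta\in[s,1]\cup\{\infty\}$. The value $\beta=\infty$ means that $\Upsilon$ is constant. In that case $\kappa_0=1/2$, $h=1$, and the bias term $h^\beta$ is read as $0$.

**(AS1)** The set $S$ has diameter at most $1$ and carries a fixed probability measure $\mu$ with $cy^D\le\mu(\mathcal B(x,y))\le Cy^D$ for $x\in S$ and $0<y\le1$.

**(AS2)** The process is stationary and ergodic. Given $\mathfrak F_{i-1}$, the pair $(A_i,B_i)$ has law $g_i(x)\mu(dx)P_x(db)$, where $L^{-1}\le g_i\le L$. If $\alpha>0$, then also $|g_i(x)-g_i(x')|\le L\,d(x,x')^\alpha$.

**(AS3)** Each $P_x$ belongs to a class $\mathcal P$, and

$$\|P_x-P_{x'}\|\le L\,d(x,x')^s,\qquad|\Upsilon(x)-\Upsilon(x')|\le L\,d(x,x')^\beta.$$

**(AS4)** The score $\gamma$ is odd, bounded and $C^\infty$. It satisfies $\gamma'>0$ and $\int(1+|y|)^j|\gamma^{(j+1)}(y)|\,dy<\infty$ for all $j\ge0$.

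**(AS5)** The class $\mathcal P$ consists of the laws such that:

i) $|m|\le K$ and $K^{-1}\le\delta\le K$;

ii) within distance $K^{-1}$ of the points $m$ and $m\pm\delta$, there is a $C^\infty$ density $p$ with $p\ge K^{-1}$ and $|p^{(j)}|\le K_j$ for all $j\ge0$.

Here $K$ is sufficiently large, depending on $\gamma$. We take $K_j\ge\sup|p_*^{(j)}|$, where $p_*$ is the density of the centered normal law $P_*$ with $\delta(P_*)=1$.

Let $\mathcal M$ be the class of models satisfying (AS2) and (AS3). The minimax risk is

$$\mathcal R_n=\inf_{\tilde\Upsilon}\ \sup_{\mathcal M}\ \mathbb E|\tilde\Upsilon-\Upsilon(a)|.$$

**Remark.** Hypothesis (AS1) covers cubes, compact manifolds of curves and regular fractal sets. It excludes exponentially small ball probabilities. Hypothesis (AS2) is a uniform version of the conditional small ball and Markov-type assumptions in [1, 4, 5]. For $\alpha>0$ it gives

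$$\mathbb P(A_i\in\mathcal B(x,y)\mid\mathfrak F_{i-1})=g_i(x)\,\mu(\mathcal B(x,y))\,(1+O(y^\alpha)),$$

which is a factorization of the kind assumed in [4]. Hypothesis (AS3) allows the scale to be rougher than the regression function. Hypothesis (AS4) holds for the score $\gamma(y)=y/\sqrt{1+y^2/2}$ preferred in [1]. No moment or symmetry condition is imposed on the responses.

## 4. Main result

We say that there is *no feedback* if, given all the covariates, the $B_i$ are independent with laws $P_{A_i}$. The following proposition provides the benchmarks.

**Proposition 4.1.** *Assume (AS1)–(AS5).*

*1) If the function $x\mapsto\delta(P_x)$ is known, or if every $P_x$ is symmetric, the minimax risk is of order $n^{-\kappa_0}$, with or without feedback.*

*2) Over the models of $\mathcal M$ with no feedback, the minimax risk is at most $n^{-\min\{\kappa_0,\,2s/D\}+o(1)}$.*

**Theorem 1.** *Assume (AS1)–(AS5), with $0\le\alpha<s\le1$ and $\beta\in[s,1]\cup\{\infty\}$. For every $\eta>0$ and all large $n$,*

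$$n^{-\kappa-\eta}\le\mathcal R_n\le n^{-\kappa+\eta}.$$

*The upper bound is attained by the estimator of Section 2, tuned according to $\eta$.*

Since $\kappa_1<2s/D$, feedback costs a power of $n$ whenever $\kappa_1<\kappa_0$. For example, take $\alpha=0$, $D=\beta=1$ and $s=1/6$. The exponent is $1/3$ if the scale is known, and also if there is no feedback. With an unknown scale and feedback together, it is $4/15$.

The lower bound follows from a stronger statement.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $\beta\ge2s$, and let $\eta>0$. For all large $n$, the class $\mathcal M$ contains a model $\mathbf P_0$ with independent observations, and a finite family of further models, such that:*

*1) every model of the family has $\Upsilon\equiv T(P_*)$, while $|\Upsilon(a)-T(P_*)|\ge n^{-\kappa_1-\eta}$ under $\mathbf P_0$;*

*2) the total variation distance between the laws of the sample under $\mathbf P_0$ and under the uniform mixture of the family tends to $0$.*

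*Proof of Theorem 1.* The upper bound is Lemma 3 below. For the lower bound, suppose first that $\kappa_1<\kappa_0$. Since $\kappa_1>2s/(4s+D)$, we have $\beta>2s$. Theorem 2 and the reduction of estimation to testing [15, Chapter 2] then give the result.

Suppose now that $\kappa_0\le\kappa_1$, and use the laws $P_{u,v}$ of Lemma 1. Compare two independent samples with design $\mu$, one with $P_x=P_*$ and one with $P_x=P_{0,v(x)}$. Here

$$v(x)=cn^{-\kappa_0}\zeta(x),\qquad \zeta(x)=(1-d(x,a)/h)_+,$$

with $\zeta\equiv1$ if $\beta=\infty$. For small $c$ both models belong to $\mathcal M$. Their Kullback divergence is at most $Cc^2n^{1-2\kappa_0}h^D=Cc^2$, and their targets differ by a quantity of order $n^{-\kappa_0}$. The two-point bound concludes the proof. □

We now establish the intermediate results. The first isolates the only two properties of $T$ and $\mathcal P$ that the theorems use.

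**Lemma 1.** *Under (AS4) and (AS5), the following hold.*

**(T1)** *$T$ is bounded on $\mathcal P$. For every $\eta>0$ and all large $n$, there is a functional $T_n$, defined on the laws within distance $n^{-\eta}$ of $\mathcal P$, with $|T_n-T|\le1/n$ on $\mathcal P$. If $Q$ and $Q'$ lie within $n^{-\eta}$ of the same member of $\mathcal P$ and $\nu=Q'-Q$, then*

$$|T_n(Q')-T_n(Q)-\Lambda_1^Q(\nu)-\Lambda_2^Q(\nu,\nu)|\le n^\eta\|\nu\|^3.\tag{4.1}$$

*The linear form $\Lambda_1^Q$ and the symmetric bilinear form $\Lambda_2^Q$ are integrals of bounded kernels, and have norm at most $n^\eta$ on measures of total mass zero. All these objects are measurable in $Q$.*

**(T2)** *There are a law $P_*$ and bounded functions $\varphi,\chi$ such that $P_{u,v}=(1+u\varphi+v\chi)P_*$ belongs to $\mathcal P$ for small $(u,v)$. The map $(u,v)\mapsto T(P_{u,v})$ is smooth, with nonzero $v$-derivative at the origin. Its level curve through the origin is $v=V(u)$, where $V(u)=u^2+O(u^3)$.*

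*Proof.* A law $P\in\mathcal P$ gives mass at least $1/2+K^{-2}$ to each of $(-\infty,m+K^{-1}]$ and $[m-K^{-1},\infty)$. As $\gamma$ is odd, increasing and bounded, this gives $|T(P)|\le C$. Half of the mass lies in $[-2K,2K]$. Hence the $\theta$-derivative of the left side of (1.1) is bounded away from $0$ on bounded sets.

Let $\vartheta(P)=(m(P),\delta(P),T(P))$, and let $\Psi_0$ be the score with indicators in place of $H$. The map $\vartheta\mapsto\int\Psi_0\,dP$ vanishes at $\vartheta(P)$ and has bounded $C^2$ norm on a ball of fixed radius around it. Its Jacobian at $\vartheta(P)$ is triangular, with diagonal entries bounded away from $0$.

By (AS5) and the moment conditions on $H$, replacing $\Psi_0$ by $\Psi_w$ changes this map by $O(w^q)$ in $C^2$ norm. The $\vartheta$-derivatives of $\Psi_w$ of order $j$ have total variation $O(w^{-j})$ in $b$. So replacing $P$ by a law $Q$ with $\|Q-P\|\le w^3$ changes the map by a further $O(w)$ in $C^2$ norm.

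By the inverse function theorem, $\int\Psi_w\,dQ$ has a unique zero in a fixed small ball around $\vartheta(P)$. This zero lies within $O(w)$ of $\vartheta(P)$, and the Jacobian there has a uniformly bounded inverse. It does not depend on the choice of $P$, because the monotonicity of the three equations makes $\vartheta(\cdot)$ uniformly continuous on $\mathcal P$. This defines $T_n$, and $|T_n-T|=O(w^q)$ on $\mathcal P$.

Differentiate the equation for the zero along $Q+y\nu$, $0\le y\le1$. For $j\le3$, the $j$th derivative of $T_n$ is a finite linear combination of products of $j$ integrals against $\nu$. It is $O(w^{-C_0}\|\nu\|^j)$, where $C_0\ge3$ is an absolute constant. Taking $w=n^{-\eta/(2C_0)}$ and then $q>2C_0/\eta$, $q\ge2$, proves (T1).

For (T2), note that $1$, $\gamma(b)$ and $b\gamma'(b)$ are linearly independent on $(0,\infty)\setminus\{1\}$. Indeed, expansion at $0$ reduces any nontrivial relation to $b\gamma'=\gamma$, which contradicts boundedness. Let $P_*$ be the normal law of (AS5), and write $I_f(\delta)=\int\gamma(b/\delta)f(b)P_*(db)$.

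By this independence, there are bounded odd functions $\varphi_o,\chi$, with compact support in $\mathbb R\setminus\{0,\pm1\}$ and zero $P_*$-integral over $(0,\infty)$, such that

$$I_{\varphi_o}(1)=0,\qquad I_{\varphi_o}'(1)=1,\qquad I_\chi(1)=1.$$

Let $\varphi_e$ be bounded and even, with compact support in the same set, such that $\int\varphi_e\,dP_*=0$ and $\int_{-1}^1\varphi_e\,dP_*\ne0$. Put $\varphi=\varphi_e+\varphi_o$.

The law $P_{u,v}$ has median $0$. Its scale is a smooth function $\delta(u)$ with $\delta(0)=1$ and $\delta'(0)\neq0$. It coincides with $P_*$ near $0$ and $\pm1$, so it belongs to $\mathcal P$ when $K$ is large. The implicit function theorem shows that $T(P_{u,v})$ is smooth with nonzero $v$-derivative. Finally, $T(P_{u,v})=0$ exactly when

$$uI_{\varphi_o}(\delta(u))+vI_\chi(\delta(u))=0,$$

that is, when $v=-\delta'(0)u^2+O(u^3)$. Rescaling $\chi$ gives (T2). □

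### 4.1. The upper bound

By (AS1), each cell has measure of order $\rho^D$. A ball of radius $y\in[2\rho,1]$ contains of the order of $(y/\rho)^D$ cell centers. Consequently,

$$|G|\asymp k:=(\ell/\rho)^D,\qquad|G^\circ|\asymp(r/\rho)^D,$$

and the estimator averages $J\asymp(h/\ell)^D$ groups. The cells of $G$ lie in $\mathcal B(x_G,2\ell)$. We also have $\ell=o(r)$ and $r\le h$.

For a cell $\Delta$, define

$$\bar P_\Delta=\frac{\int_\Delta P_x\,d\mu}{\mu(\Delta)},\qquad P_{i\Delta}=\frac{\int_\Delta P_x\,g_i\,d\mu}{\int_\Delta g_i\,d\mu}.$$

Let $\bar P_\Gamma$ be the average of $\bar P_\Delta$ over $\Delta\in\Gamma$. Let $I_{i\Delta}$ indicate that time $i$ is the first visit to $\Delta$ in its period. When all cells are visited, $\hat P_\Gamma^j=R_\Gamma^j+\xi^j_\Gamma$, where

$$R^j_\Gamma=\frac1{|\Gamma|}\sum_{i,\Delta}I_{i\Delta}P_{i\Delta},\qquad\xi_\Gamma^j=\frac1{|\Gamma|}\sum_{i,\Delta}I_{i\Delta}([B_i]-P_{i\Delta}).\tag{4.2}$$

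The sums run over $i$ in period $j$ and $\Delta\in\Gamma$. We call an event *negligible* if its probability is at most $Ce^{-c\log^2n}$. A union of polynomially many such events is negligible.

**Lemma 2.** *Assume (AS1)–(AS3). Fix a period $j$ and a set $\Gamma$ of cells. For $\Delta\in\Gamma$, let $\psi_\Delta$ be a linear form of norm at most $1$, given by a bounded kernel and determined before period $j$. Outside a negligible event, all cells are visited in period $j$, and*

$$\Big|\sum_{i,\Delta}I_{i\Delta}\,\psi_\Delta([B_i]-P_{i\Delta})\Big|\le|\Gamma|^{1/2}\log n,\tag{4.3}$$

$$\|R_\Gamma^j-\bar P_\Gamma\|\le C\rho^{s+\alpha},\qquad\|\xi^j_\Gamma\|\le C\big(|\Gamma|^{-1/2}\log n+\rho^{s+\alpha}\big).\tag{4.4}$$

*Proof.* A given cell is missed with probability at most $(1-c\rho^D)^{\lfloor n/3\rfloor}$, and there are at most $Cn$ cells.

Condition on $\mathfrak F_{i-1}$ and on the cell containing $A_i$. The $i$th term of the sum in (4.3) is then centered, and is bounded by $\sum_\Delta I_{i\Delta}\in\{0,1\}$. These bounds add up to at most $|\Gamma|$. Hoeffding's lemma and the resulting exponential supermartingale show that (4.3) fails with probability at most $2e^{-\log^2n/2}$.

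Let $\bar g$ be the $\mu$-average of $g_i$ on $\Delta$. Then

$$P_{i\Delta}-\bar P_\Delta=\frac1{\mu(\Delta)}\int_\Delta(P_x-\bar P_\Delta)\Big(\frac{g_i(x)}{\bar g}-1\Big)\mu(dx).$$

This has norm at most $C\rho^s\rho^\alpha$, which proves the first bound in (4.4).

For the second, choose $O(n)$ open or closed half-lines, together with $\emptyset$ and $\mathbb R$, so that every $(-\infty,b]$ lies between two of them whose $\bar P_\Gamma$-measures differ by at most $1/n$. Apply (4.3) to each. Monotonicity gives

$$\|\hat P^j_\Gamma-\bar P_\Gamma\|\le|\Gamma|^{-1/2}\log n+C\rho^{s+\alpha}+1/n,$$

and the bound follows. □

**Lemma 3.** *Assume (AS1)–(AS3) and (T1), and let $0<\eta<s/(2s+D)$. For large $n$,*

$$\sup_{\mathcal M}\mathbb E|\hat\Upsilon(a)-\Upsilon(a)|\le n^{-\kappa+2\eta}.$$

*Proof.* The estimator is bounded, so negligible events can be ignored. In this proof, $\lesssim$ hides constants and powers of $\log n$. Lemma 2 gives, for all groups,

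$$\|Q_G-P_{x_G}\|\lesssim r^s+(nr^D)^{-1/2}\lesssim r^s.$$

Thus $T_n(Q_G)$ is defined. Fix $G$ and drop it from the notation. Put $R=(R^1+R^2)/2$ and $\nu=R-Q$, and take the forms $\Lambda_1,\Lambda_2$ at $Q$. Expanding (2.1) gives

$$\begin{aligned}W={}&\big\{T_n(Q)+\Lambda_1(\nu)+\Lambda_2(\nu,\nu)\big\}-\tfrac14\Lambda_2(R^1-R^2,R^1-R^2)\\&+\big\{\tfrac12\Lambda_1(\xi^1)+\Lambda_2(\xi^1,\bar P-Q)\big\}+\big\{\tfrac12\Lambda_1(\xi^2)+\Lambda_2(\hat\nu_1,\xi^2)\big\}\\&+\Lambda_2(\xi^1,R^2-\bar P).\end{aligned}\tag{4.5}$$

By (4.1), the first brace differs from $T_n(R)$ by $\lesssim n^\eta r^{3s}$. The law $R$ is a mixture of laws $P_x$ with $x\in\mathcal B(x_G,2\ell)$. Expand $T_n(P_x)$ around $R$ and integrate against the mixing measure. The linear term vanishes, so

$$|T_n(R)-\Upsilon(a)|\lesssim h^\beta+n^\eta\ell^{2s}+1/n.$$

By (4.4), the remaining term of the first line is $\lesssim n^\eta\rho^{2s}\le n^\eta\ell^{2s}$.

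The braces in the second line are linear forms in $\xi^1$ and $\xi^2$, of norm at most $Cn^\eta$. They are determined before periods 1 and 2 respectively; we set them to zero when they are undefined. Apply (4.3) to the union of the $J$ groups. The averages of these braces are

$$\lesssim n^\eta(Jk)^{-1/2}\lesssim n^\eta(nh^D)^{-1/2}.$$

The last line of (4.5) is the effect of feedback, since $R^2$ may depend on $\xi^1$. By (4.4) it is $\lesssim n^\eta(\rho^{s+\alpha}k^{-1/2}+\rho^{2s})$. Altogether,

$$|\hat\Upsilon(a)-\Upsilon(a)|\lesssim n^\eta\big(h^\beta+(nh^D)^{-1/2}+\ell^{2s}+\rho^{s+\alpha}k^{-1/2}+r^{3s}\big).\tag{4.6}$$

The first two terms are $\lesssim n^{-\kappa_0}$. The next two are $\lesssim n^{-\kappa_1}$, because $n\ell^D\ge n^{2(s-\alpha)/(D+4s)}$. For the last, $3s/(2s+D)\ge\min\{1/2,\,2s/D\}\ge\kappa$. □

### 4.2. The lower bound

We assume (AS1), (T2) and $\beta\ge2s$, and we fix $\eta>0$. The letters $\rho,\ell,k,h$ receive new values in this subsection. With a small constant $c_0\in(0,1)$, chosen last, put

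$$N=\lceil n\log n\rceil,\qquad\rho=n^{-1/D-\eta/(2s)},\qquad\ell=n^{-\kappa_1/(2s)},\qquad k=N\ell^D,$$

$$t=c_0\rho^s,\qquad\tau=c_0\rho^\alpha,\qquad\varepsilon^2=\frac{t\tau}{\sqrt k\log n},\qquad\lambda=\varepsilon\sqrt k\log n.$$

Here $\varepsilon$ and $t$ will be the amplitudes of a coarse and a fine perturbation of the conditional law. The number $\tau$ is the strength of the feedback, and $\lambda$ bounds what the data reveal about a coarse sign.

We have $k\asymp n^{2(s-\alpha)/(D+4s)}\log n$ and

$$\varepsilon^2\asymp c_0^2\,\ell^{2s}\,n^{-\eta(s+\alpha)/(2s)}(\log n)^{-3/2}.\tag{4.7}$$

Since $\alpha<s$ and $t^2/\varepsilon^2=\rho^{s-\alpha}\sqrt k\log n$, it follows that

$$\varepsilon\lambda=t\tau,\qquad t=o(\tau),\qquad t=o(\varepsilon),\qquad\varepsilon^2=o(t\tau),\qquad\lambda=o(1).\tag{4.8}$$

The constants denoted by $C$ below do not depend on $c_0$.

*The conditional laws.* Let $\{x_q\}$ be a maximal $\ell$-separated subset of $S$. Normalize the functions $(2-d(x,x_q)/\ell)_+$ to obtain functions $e_q$ with $\sum_qe_q^2=1$. By (AS1), at most $C$ of them are nonzero at any point, and they are $C/\ell$-Lipschitz.

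Do the same at scale $\rho$, then list each function twice and divide it by $\sqrt2$. This gives functions $f_l$ with $\sum_lf_l^2=1$ and $f_l^2\le1/2$. Put $h=\ell^{2s/\beta}\ge\ell$ and $\zeta(x)=(1-d(x,a)/h)_+$, with $\zeta\equiv1$ if $\beta=\infty$.

For *coarse signs* $\sigma_q=\pm1$ and *fine signs* $\omega_l=\pm1$, define

$$U=\sum_q\sigma_qe_q,\qquad F=\sum_l\omega_lf_l,\qquad z=\varepsilon U+tF,\qquad u=\zeta z.$$

The conditional laws in the family and in the independent model are

$$P_x=P_{u(x),\,V(u(x))},\qquad P_x^0=P_{0,\ \zeta(x)^2(\varepsilon^2+t^2)}.\tag{4.9}$$

For every choice of signs, $T(P_x)\equiv T(P_*)$. The $s$-Hölder constant of $x\mapsto P_x$ is at most

$$C(\varepsilon\ell^{-s}+t\rho^{-s})\le o(1)+Cc_0.$$

The maps $x\mapsto P^0_x$ and $x\mapsto T(P^0_x)$ are constant if $\beta=\infty$. Otherwise their $\beta$-Hölder constants are $O(\varepsilon^2h^{-\beta})=o(1)$. So (AS3) holds for both choices in (4.9) when $c_0$ is small. By (T2) and (4.7), for large $n$,

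$$|T(P^0_a)-T(P_*)|\ge c\varepsilon^2\ge n^{-\kappa_1-\eta}.\tag{4.10}$$

The next lemma shows that a slightly biased law of the signs can be corrected exactly, by a weight that involves only the fine signs. We write $\pi(\cdot)$ for expectation under a law $\pi$ of the signs. The *bias* of a sign is the largest absolute value of its conditional expectation given all the other signs. For functions on $S$ we use the submultiplicative norm $\|f\|_\rho=\sup|f|+\rho\operatorname{Lip}(f)$.

**Lemma 4.** *Let $\pi$ give positive mass to every choice of signs. Suppose that every fine sign has bias at most $p$, and that for all $q\ne q'$,*

$$|\pi(\sigma_q\mid\text{other signs})|\le C_1\lambda,\qquad|\pi(\sigma_q\sigma_{q'}\mid\text{other signs})|\le C_1\lambda^2.\tag{4.11}$$

*If $p+\tau$ is below a suitable constant and $n$ is large, there is a function $g(x)$, depending on the signs only through $F(x)$, such that*

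$$\pi(g(x))=1,\qquad\pi(g(x)P_x)=P^0_x\qquad\text{for all }x\in S.\tag{4.12}$$

*For every choice of signs, $\|g-1\|_\rho\le C(p+\tau)$ and $|g(x)-1|\le C(p_x+\tau)$. Here $p_x$ is the largest bias of a fine sign $\omega_l$ with $f_l(x)\ne0$.*

*Proof.* Write $V(u)=u^2+v_3u^3+u^4V_4(u)$, with $V_4$ smooth. Define the vectors

$$Y=\Big(\frac zt,\ \frac{z^2+v_3\zeta z^3+\zeta^2z^4V_4(\zeta z)-\varepsilon^2-t^2}{t^2}\Big)^{\!\top},\qquad Z=(F,\ F^2-1)^\top.$$

Then $P_x-P_x^0=(\zeta tY_1\varphi+\zeta^2t^2Y_2\chi)P_*$. It therefore suffices to obtain $\pi(g)=1$ and $\pi(gY)=0$.

Expanding $z=\varepsilon U+tF$ gives

$$Y_1-Z_1=\frac\varepsilon tU,\qquad Y_2-Z_2=\frac{\varepsilon^2}{t^2}(U^2-1)+\frac{2\varepsilon}tUF+v_3\zeta\frac{\varepsilon^3}{t^2}U^3+E.$$

By (4.8), $\|E\|_\rho\le C(\varepsilon^2/t+\varepsilon^4/t^2)=o(\tau)$.

The functions $U$ and $U^3$ are linear combinations of products of one or three distinct coarse signs. Also $U^2-1=\sum_{q\neq q'}\sigma_q\sigma_{q'}e_qe_{q'}$. In each case the coefficients have bounded $\|\cdot\|_\rho$ norm, and at most $C$ of them are nonzero at any point. By (4.11), the conditional expectations given $\omega=(\omega_l)$ are $O(\lambda)$ for $U$ and $U^3$, and $O(\lambda^2)$ for $U^2-1$. Since $\varepsilon\lambda/t=\tau$, we obtain

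$$\|\pi(Y-Z\mid\omega)\|_\rho\le C\tau\qquad\text{for every }\omega.\tag{4.13}$$

Under independent uniform signs, $Z$ is centered, with covariance matrix

$$\Sigma=\operatorname{diag}\Big(1,\ 2-2\sum_lf_l^4\Big).$$

The second diagonal entry lies in $[1,2]$, so $\|\Sigma^{-1}\|_\rho\le C$.

Under $\pi$, the expectation of a nonempty product of distinct fine signs is at most the bias of any of its factors in absolute value. Since $Z$ depends only on $\omega$, this fact and (4.13) give

$$\pi(Y)=O(p+\tau),\qquad\Sigma_\pi:=\pi\big(Y(Z-\pi(Z))^\top\big)=\Sigma+O(p+\tau)$$

in the norm $\|\cdot\|_\rho$. At a single point $x$, the same bounds hold with $p_x$ in place of $p$. For small $p+\tau$, a Neumann series gives $\|\Sigma_\pi^{-1}\|_\rho\le C$. The function

$$g=1-(Z-\pi(Z))^\top\Sigma_\pi^{-1}\pi(Y)$$

satisfies $\pi(g)=1$ and $\pi(gY)=0$, and obeys the stated bounds. □

*The sampling scheme.* Fix the signs. At step $j$, draw a proposal $X_j$ from $\mu$, independently of the earlier steps. Accept it with probability $w_j(X_j)/2$. If it is accepted, draw a response $\tilde B_j$ from $P_{X_j}$.

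The *history* records all proposals, decisions and responses. The weight function $w_j$ may depend on the signs and on the history before step $j$. The *null scheme* uses $w_j\equiv1$ and the laws $P_x^0$.

**Lemma 5.** *If $c_0$ is small, then for large $n$ there are weights with $\|w_j-1\|_\rho\le C\tau$ that have the following property. Average the law of the first $N$ steps over uniform signs. The total variation distance between this average and the law under the null scheme tends to $0$.*

*Proof.* The *depth* $m_i$ of step $i$ is the largest length $m$ of a sequence $i_1<\dots<i_m=i$ whose consecutive proposals are within distance $4\rho$ of each other. Fix an integer $M>4s/(\eta D)$. Call a history *regular* if it and all its initial segments satisfy the following conditions:

i) every step has depth at most $M$;

ii) for each $q$, at most $k\log n$ steps have $e_q(X_i)\ne0$;

iii) for each $q$, the sum $S_q=\sum_{i\text{ accepted}}\zeta(X_i)e_q(X_i)\varphi(\tilde B_i)$ satisfies $|S_q|\le\sqrt k\log n$.

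Let $\pi_j$ be the posterior law of the signs after $j$ steps, under the uniform prior. It is proportional to $\prod_{i\le j}\mathcal L_i$. For a rejected step, $\mathcal L_i=2-w_i(X_i)$. For an accepted step,

$$\mathcal L_i=w_i(X_i)\big\{1+u(X_i)\varphi(\tilde B_i)+V(u(X_i))\chi(\tilde B_i)\big\}.$$

If the first $j$ steps are regular, let $w_{j+1}$ be the function given by Lemma 4 for $\pi=\pi_j$. Otherwise put $w_{j+1}=1$. We prove by induction on $j$ that this is well defined, and that along a regular history

$$|w_i(X_i)-1|\le C_2^{m_i}\tau\qquad\text{for all steps }i\text{ and all signs},\tag{4.14}$$

for a constant $C_2\ge1$. Suppose that this holds for a regular history of length $j$.

*The coarse signs.* Given the history, the weights do not depend on the coarse signs. The logarithm of the brace in $\mathcal L_i$ is $u(X_i)\varphi(\tilde B_i)+O(\varepsilon^2)$. Fix all signs except $\sigma_q$ and $\sigma_{q'}$. By ii), at most $2k\log n$ factors depend on these two. Their conditional law is therefore proportional to

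$$\exp\big\{\varepsilon S_q\sigma_q+\varepsilon S_{q'}\sigma_{q'}+O(\lambda^2)\big\}.$$

By iii), both $|\varepsilon S_q|$ and $|\varepsilon S_{q'}|$ are at most $\lambda$. This proves (4.11), with $C_1$ independent of $C_2$ and $c_0$.

*The fine signs.* The factor $\mathcal L_i$ depends on $\omega_l$ only if $f_l(X_i)\ne0$. Such proposals are within $4\rho$ of each other, so by i) there are at most $M$ of them. Flipping $\omega_l$ changes each corresponding $\log\mathcal L_i$ by at most $C(C_2^{m_i}\tau+t)$, provided that $C_2^M\tau\le1/2$. As $t\le\tau$, every fine sign has bias at most $CMC_2^M\tau$. For small $c_0$, Lemma 4 applies and gives

$$\|w_{j+1}-1\|_\rho\le CMC_2^M\tau.$$

*The next step.* Suppose that step $j+1$ has depth $m\le M$. A fine sign with $f_l(X_{j+1})\ne0$ occurs only in factors $\mathcal L_i$ with $d(X_i,X_{j+1})\le4\rho$. Those steps have depth at most $m-1$. Hence $p_{X_{j+1}}\le CMC_2^{m-1}\tau$, and the pointwise bound of Lemma 4 gives

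$$|w_{j+1}(X_{j+1})-1|\le C_3MC_2^{m-1}\tau,$$

where $C_3\ge1$ does not depend on $C_2$. Choose $C_2=C_3M$, and then choose $c_0$ small. This completes the induction.

*Comparison of the laws.* After a regular history, the next proposal has law $\mu$ under the mixture. By (4.12), a proposal $x$ is accepted with probability $1/2$, and its response then has law $P^0_x$. This is exactly the transition law of the null scheme. The two laws thus coincide on the set of regular histories of length $N$. Their total variation distance is at most the null probability of irregularity.

Under the null scheme the steps are independent. Condition i) fails with probability at most $N(CN\rho^D)^M$, which tends to $0$ by the choice of $M$. The counts in ii) have mean $O(k)$. The sums in iii) have bounded terms, variance $O(k)$ and mean $O(k\varepsilon^2)=o(1)$. Since $k$ grows like a power of $n$, Bernstein's inequality bounds the probability of each violation by $Ce^{-c\log^2n}$. There are only polynomially many indices $q$ and initial segments. The probability of irregularity therefore tends to $0$. □

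*Proof of Theorem 2.* Let $\mathbf P_0$ be the model of independent pairs with law $\mu(dx)P_x^0(db)$.

Fix the signs, and continue the scheme of Lemma 5 with $w_j=1$ for $j>N$. Stop it after $N'=\lfloor N/3\rfloor$ acceptances. Call the sequence of accepted pairs an *epoch*. Concatenate a two-sided sequence of independent epochs, all with the same signs, and shift it by an independent uniform element of $\{0,\dots,N'-1\}$. The resulting process $(A_i,B_i)$ is stationary and ergodic, since it is a factor of a tower of constant height over an independent sequence.

We check (AS2). Condition on the shift and on all steps up to the one that produced observation $i-1$. Let $w^{(1)},w^{(2)},\dots$ be the weights used at the following steps. The pair $(A_i,B_i)$ has conditional law $\tilde g(x)\mu(dx)P_x(db)$, where

$$\tilde g(x)=\frac12\sum_{j\ge1}\mathbb E\big[\mathbf 1\{\text{the next }j-1\text{ proposals are rejected}\}\,w^{(j)}(x)\big]$$

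and the expectations are conditional.

Each weight satisfies $|w^{(j)}-1|\le Cc_0$ and

$$|w^{(j)}(x)-w^{(j)}(x')|\le C\tau\min\{1,d(x,x')/\rho\}.$$

For $\alpha>0$, the last expression is at most $Cc_0\,d(x,x')^\alpha$. The density $\tilde g$ is a positive mixture of these weights and has integral $1$, so it satisfies the same bounds with another $C$. Conditioning on the smaller $\sigma$-field $\mathfrak F_{i-1}$ preserves them. For small $c_0$, the process therefore belongs to $\mathcal M$. These processes, indexed by the signs, form the family. Assertion 1) follows from (4.9) and (4.10).

Under the null scheme, an epoch consists of independent pairs with law $\mu(dx)P^0_x(db)$. It ends within $N$ steps with probability tending to $1$. By Lemma 5, the law of an epoch, averaged over the signs, is thus within $o(1)$ of this product law in total variation. The times $1,\dots,n$ fall in a single epoch with probability at least $1-n/N'\to1$, and their position in it is independent of the signs and of the epochs. This proves assertion 2). □

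### 4.3. Proof of Proposition 4.1

1) Put $\delta_i=\delta(P_{A_i})$ if the scale is known, and $\delta_i=1$ if the laws are symmetric. In both cases, $\gamma((B_i-\Upsilon(A_i))/\delta_i)$ is centered given $\mathfrak F_{i-1}$ and $A_i$. With $h=n^{-1/(2\beta+D)}$, take the truncated root of

$$\sum_{i\le n}\mathbf 1\{d(A_i,a)\le h\}\,\gamma\big((B_i-\theta)/\delta_i\big).$$

Consider $\theta=\Upsilon(a)+Lh^\beta+y$ with $0<y\le1$. Given $\mathfrak F_{i-1}$, the $i$th term has mean at most $-ch^Dy$ and variance at most $Ch^D$. By Freedman's inequality [17], the sum is nonnegative with probability at most $\exp(-cnh^Dy^2)$. The other side is symmetric. Integrating in $y$ bounds the risk by

$$C\big(h^\beta+(nh^D)^{-1/2}\big)\le Cn^{-\kappa_0}.$$

For the lower bound, repeat the two-point argument in the proof of Theorem 1 with the normal law $P_*$ translated by $v(x)$. These models are independent and symmetric, and have scale $1$.

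2) Use the estimator of Section 2 with $\ell=12\rho$. All cells are visited outside a negligible event. Condition on all the covariates, and replace $P_{i\Delta}$ by $P_{A_i}$ in (4.2). The bounds of Lemma 2 hold conditionally, with $\alpha=0$, by the same proof.

Now $R^2$ is fixed. The last term of (4.5) is therefore a linear form in $\xi^1$ determined before period 1, and it can be treated with the second line. This removes $\rho^{s+\alpha}k^{-1/2}$ from (4.6). The remaining terms give the claim. □

## 5. Applications

An estimator's rate also limits confidence intervals, which are the main use of the limit theorem in [1]. An interval that is valid over the ergodic class must be long even for some independent data.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that an interval covers $\Upsilon(a)$ with probability at least $1-p$ in every model of $\mathcal M$. Under the independent model $\mathbf P_0$, its length is at least $n^{-\kappa_1-\eta}$ with probability at least $1-2p-o(1)$.*

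*Proof.* Under the mixture, the interval contains $T(P_*)$ with probability at least $1-p$. By Theorem 2, the same holds under $\mathbf P_0$ up to $o(1)$. Under $\mathbf P_0$ it also contains $T(P_a^0)$ with probability at least $1-p$. □

The proofs of the two theorems use $T$ and $\mathcal P$ only through Lemma 1. They therefore apply to other functionals with a curved level set.

**Corollary 2.** *Theorems 1 and 2 remain true when (AS4) and (AS5) are replaced by (T1) and (T2). In particular, they hold for:*

*1) the conditional variance, with $\mathcal P$ the set of all laws on $[-1,1]$;*

*2) the conditional difference of success probabilities between two treatments, where the response records a binary treatment and a binary outcome, and each of the four combinations has probability at least $1/8$.*

*Proof.* Each functional is a smooth function of finitely many integrals of functions of bounded variation. This gives (T1).

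For the variance, let $P_*$ be uniform on $[-1,1]$, and take $\varphi(b)=b$ and $\chi(b)=\frac54(b^2-\frac13)$. Then $T(P_{u,v})=\frac13+(v-u^2)/9$.

For the treatment effect, code the treatment and the outcome as $b_1,b_2\in\{-1,1\}$. Let $P_*$ be uniform, and take $\varphi=b_1+b_2$ and $\chi=b_1b_2$. Then $T(P_{u,v})=(v-u^2)/(1-u^2)$. In both cases (T2) holds with $V(u)=u^2$. □

Take $\alpha=0$ and a constant target. For the robust regression and for both functionals of Corollary 2, the minimax exponent is

$$\min\Big\{\frac12,\ \frac sD+\frac s{D+4s}\Big\}.$$

It equals $1/2$ exactly when $8s^2\ge D^2$. For a constant variance, independent data on a cube and $s\le1$, the known exponent is $\min\{1/2,\,4s/(4s+D)\}$, with threshold $s=D/4$ [8, 11]. Thus a constant variance with a Lipschitz conditional law in dimension four can be estimated at rate $n^{-1/2}$ from independent data, but only at rate $n^{-3/8+o(1)}$ under feedback.

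## 6. Conclusions

Conditional small ball bounds and martingale errors are enough to recover the independent rate when the scale is known or the errors are symmetric. They are not enough when the scale is unknown and the conditional law is sufficiently rough, and Theorem 1 gives the exact exponent in that case. The loss already occurs with response laws arbitrarily close to a normal law and with conditional design densities arbitrarily close to $1$.

The two bounds in Theorem 1 match up to a factor $n^{o(1)}$, which we have not determined. The estimator uses the set $S$, the constants of the class and the indices $D,s,\beta,\alpha$. As usual in minimax bounds, the least favorable processes depend on $n$; here their memory is of order $n\log n$. The exact exponent for $\alpha\ge s$, smoothness above one in Euclidean spaces, and adaptation to unknown indices are left for future work.
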